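# Spurious Subspaces in Additive Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive subspace clustering lets every data point pass through its own unknown univariate function before a subspace is fitted. We ask how much subspace structure such functions can create in data that have none. For $n$ unrelated points in $\mathbb R^n$ and bounded increasing functions, the dimension of the span can be lowered by $n^{3/5}$ and no more, up to logarithmic factors. We determine the corresponding order for every number of points and every ambient dimension. A greedy algorithm attains it with exact linear relations, and the converse excludes even approximate ones. Without boundedness, the dimension drops by at most $O(n^{2/3}\log^{1/3}n)$, which improves the $O(n/\sqrt{\log n})$ given by counting sign patterns.

## 1 Introduction

Subspace clustering groups data points by the linear relations among them. This is sensible because unrelated points are in general position, so that a subspace containing more points than its dimension is evidence of structure. Sparse Subspace Clustering (SSC) [6] looks for such relations in the observed data. Sparse Additive Subspace Clustering (SASC), due to Yuan & Li [20], looks for them after transforming each point by a function learned from the same data. This paper studies how much of general position survives that freedom.

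### 1.1 Problem Setup and Motivation

Let $Y=[y_1,\dots,y_n]\in\mathbb R^{p\times n}$. The model of [20] asks for univariate functions $f_i$, which we call *links*, such that the vectors $f_i(y_i)$ lie near a union of subspaces. Each link acts entrywise. Yuan & Li note that constant links put all points in one cluster, and they restrict the links to the span of a few basis functions. The links in their simulations are monotone. Strict monotonicity also excludes constants, and it requires no choice of basis. This leads to our question:

> *By how many dimensions can increasing links shrink the span of unrelated points?*

Counting parameters gives no answer. An increasing link can move $y_i$ to any vector whose coordinates are in the same order, so the links have $np$ free parameters, as many as the data.

### 1.2 Our Contribution

Put $N=\max(n,p)$ and $D=|n-p|$. For bounded links, we prove that the answer is

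$$\kappa=\min\Big\{(n^2N)^{1/5},\ \frac{n\sqrt N}{D^{3/2}}\Big\} \tag{1}$$

up to logarithmic factors (Theorems 1 and 2). It is at most polylogarithmic when $n/p$ stays away from one, and it rises to $n^{3/5}$ at $n=p$. As a consequence, we bound the size of a spurious cluster, simultaneously over all subspaces and all bounded links.

For unrestricted increasing links and $n=p$, the answer lies between $n^{3/5}$ and $n^{2/3}$, up to logarithmic factors (Theorems 1 and 3). We do not determine the exponent for that larger class.

### 1.3 Notation and Outline

**Notation.** Let $m=\min(n,p)$. Singular values are listed in *increasing* order, $\sigma_1\le\dots\le\sigma_m$. Given $k$, we always write $s=k+D$. Rows are indexed by $a$ and columns by $i$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

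**Outline.** Earlier work is discussed in §2. The model, algorithm and theorems are in §3, their consequences for clustering in §4, and conclusions in §5. The appendices prove the theorems.

## 2 Prior Work

Lowering the rank of a matrix by monotone transformations of its columns goes back at least to the nonmetric factor analysis of Kruskal & Shepard [8]. In ordinary factor analysis, the analogous question of accidental rank reduction is addressed by the Ledermann bound [15]. Lyu & Fu [10] study the transposed model, a post-nonlinear mixture, and identify a subspace that is actually present. Our concern is data with no subspace.

The least attainable rank is known as the *monotone rank*. Lienkaemper [9] shows that it is hard to compute and gives explicit $n\times n$ matrices of monotone rank at least $\sqrt n-1$. For random orderings, the standard tool is Warren's bound on sign patterns [18], as used for sign rank [1] and monotone embeddings [3]. Applied to a factorization with $n^2-k^2$ parameters, it shows that the rank drops by $k=O(n/\sqrt{\log n})$. This is the best earlier bound we know. We know of no published construction in which the drop grows with $n$.

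For matrices with i.i.d. entries, the scale $\sigma_k\approx(k+D)/\sqrt N$ is due to Szarek [16], Rudelson & Vershynin [14], Wei [19] and Nguyen [12]. These results treat one fixed distribution, whereas our links depend on the matrix. Lemma 3 adapts the distance argument of [14,12]. Theorem 2 combines it with chaining and Skorokhod embedding.

Cover [4] counted the orderings realized by a linear subspace. Our count for a determinantal variety uses an idea of Greene & Zaslavsky [7] and the theory of Euclidean distance degrees [5,13,11].

## 3 Spurious Additive Subspaces

We define the quantity of interest in §3.1, construct links in §3.2, and state the guarantees in §3.3.

### 3.1 The Null Model

**Definition 1 (Structureless data).** *The matrix $Y$ is structureless if its columns are independent and each has exchangeable, almost surely distinct coordinates.*

Independent uniform points on the sphere are an example. We use only that the orderings of the columns are independent uniform permutations.

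**Definition 2 (Rank deficit).** *A linked copy of $Y$ is a matrix $X=[f_1(y_1),\dots,f_n(y_n)]$ with strictly increasing $f_i$, scaled so that every column has empirical variance one. It is $K$-bounded if its entries lie in $[-K,K]$. The rank deficit $\Delta_K$ is the maximum of $m-\operatorname{rank}X$ over $K$-bounded linked copies.*

Decreasing links only change the signs of columns. Thus $m-\Delta_\infty$ is the monotone rank. A bound $K$ of order $\sqrt{\log N}$ accommodates clean points with Gaussian coordinates.

### 3.2 Constructing the Links

Fix $k$ and let $d=m-k$. For a matrix $X$, let the columns of $V$ be an orthonormal basis of the complement of its top $d$ right singular vectors. Let $P$ project onto the complement of its top $d$ left singular vectors. Put

$$Z=XVV^\top=PX,\qquad F(X)=\|Z\|_F .$$

Then $F(X)$ is the distance from $X$ to the matrices of rank at most $d$. Write $V_i$ for row $i$ of $V$ and $z_i$ for column $i$ of $Z$. If $F(X)>0$, each $\xi\in\mathbb R^p$ determines a unique $\zeta$ orthogonal to $V$ with $X\zeta=(I-P)\xi$. We write $\gamma_i(\xi)=\zeta_i$.

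For each column, draw $p$ independent uniform numbers in $[-\frac12,\frac12]$ and arrange them in the order of $y_i$. The resulting matrix $U$ has i.i.d. entries. Divide the interval into $q$ equal bins, and let $M$ be $U$ rounded to the bin midpoints.

Call the columns $i\le n/2$ *active* and the others *passive*. Let $R^{\rm act}$ and $R^{\rm pas}$ contain the within-column ranks on these two sets of columns, and zeros elsewhere. For active $i$, the *cell* $(i,j)$ is the set $B_{ij}$ of rows $a$ with $U_{ai}$ in bin $j$. The vector $\xi_{ij}$ vanishes outside $B_{ij}$. On $B_{ij}$ it is $+1$ or $-1$ according as $U_{ai}$ lies in the upper or lower half of the bin. Every column of

$$X(h)=M+N^{-4}R^{\rm pas}+\sum_{i,j}h_{ij}\,\xi_{ij}e_i^\top,\qquad 0\le h_{ij}\le \frac1{2q}, \tag{2}$$

is a nondecreasing function of the corresponding column of $Y$. Given $M$ and $R^{\rm pas}$, the signs in the $\xi_{ij}$ are independent and fair. Algorithm 1 reveals them one cell at a time.

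---

**Algorithm 1.** Greedy construction of a spurious subspace

**Input:** $Y$, integers $k$ and $q$, and a small constant $\beta>0$.

1. Start from $X=X(0)$.
2. Repeat $T=\lfloor Nq/100\rfloor$ times, stopping if $F=F(X)$ vanishes.
   - Choose an unused cell $(i,j)$ maximizing $g^2/w$, where
   $$g^2=\sum_{a\in B_{ij}}Z_{ai}^2,\qquad w=\|V_i\|^2\sum_{a\in B_{ij}}P_{aa}+\frac{ks}{Nq}.$$
   - Mark it used, reveal $\xi=\xi_{ij}$, and set $\theta=-\operatorname{sgn}\langle z_i,\xi\rangle\,\beta F/(32\sqrt{ksw})$.
   - If $|1-\theta\gamma_i(\xi)|<1/3$, halve $\theta$. Put $t=\theta/(1-\theta\gamma_i(\xi))$.
   - Replace $X$ by $X+t\xi e_i^\top$ if $0<t\le1/(2q)$ and this decreases $F$.
3. Put $\tilde X=X+N^{-20}R^{\rm act}$ and $\hat X=\tilde X-\tilde XVV_{\rm pas}^{+}$. Here $V$ belongs to the final $X$, $V_{\rm pas}$ is $V$ with its active rows set to zero, and $+$ denotes the pseudoinverse.

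**Output:** $\hat X$, with its columns scaled to variance one.

---

### 3.3 Theoretical Analysis

Throughout, $Y$ is structureless.

**Bounded Links.** Our first result produces exact relations.

**Theorem 1.** *Let $N$ be sufficiently large and let $k\ge1$ satisfy*

$$k^2(k+D)^3\le \frac{c\,n^2N}{\log^3N}.$$

*Then $\Delta_2\ge k$ with probability at least $1-e^{-c\sqrt N}$. The linked copy is found by Algorithm 1.*

The parameters and the proof are in Appendix A. The same quantity $k^2(k+D)^3$ governs the converse.

**Theorem 2.** *There is an absolute constant $L_0$ such that the following holds. Let $K\ge1$, $L\ge\max(L_0,2\log N)$ and $\lambda=KL$. Suppose that $1\le k\le m$ and*

$$k^2(k+D)^3\ge\lambda^{28}n^2N .$$

*Then, with probability at least $1-e^{-n\lambda^2}$, every $K$-bounded linked copy satisfies*

$$\sigma_k(X)\ge\frac{k+D}{\lambda^3\sqrt N}.$$

*In particular, $\Delta_K<k$.*

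This is proved in Appendix B. We have not optimized the powers of $\lambda$.

*Remark 1.* For $K\ge2$ and $\kappa$ as in (1), the two theorems give, with probability tending to one,

$$\big\lfloor c\,\kappa/\log^{3/2}N\big\rfloor\le\Delta_K\le (CK\log N)^{14}\kappa .$$

Thus $\Delta_K=n^{3/5+o(1)}$ when $p=n$ and $2\le K\le n^{o(1)}$. Below this threshold $\sigma_k$ can be made zero. Above it, links reduce $\sigma_k$ from its usual scale by a factor of at most $\lambda^3$.

*Remark 2.* Here is an informal reason for the exponent when $p=n$. A deficit of $k$ imposes $k^2$ equations, so each link must supply $q\approx k^2/n$ parameters. Monotonicity lets each of them move by about $1/q$, while the steps of Algorithm 1 have size about $\sqrt{q/k}$. These balance at $q=n^{1/5}$ and $k=n^{3/5}$.

**Unrestricted Links.** The singular value bound needs some restriction on $K$. Indeed, let $p=n$ and let each link approach a multiple of the indicator of the largest coordinate. The limit has about $n/e$ zero rows, so that many singular values become arbitrarily small. Far fewer can be made exactly zero.

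**Theorem 3.** *If $k\ge11\,(m^2(1+\log m))^{1/3}$, then $\mathbb P(\Delta_\infty\ge k)\le2e^{-k^2}$.*

The proof is in Appendix C.

*Remark 3.* By Theorems 1 and 3, the monotone rank of a structureless $n\times n$ matrix lies between $n-Cn^{2/3}\log^{1/3}n$ and $n-c(n/\log n)^{3/5}$ with high probability.

## 4 Consequences for Clustering

A clustering method chooses the members of a cluster as well as the links. The failure probability in Theorem 2 is small enough to allow for this.

**Corollary 1.** *Let $N$ be large and $\lambda=2K\log N$. With probability at least $1-1/N$, the following holds for every $K$-bounded linked copy of a structureless $Y$. Every subspace of codimension $s\ge\lambda^6p^{3/5}$ contains at most*

$$(p-s)+\lambda^{14}(p/s)^{3/2}$$

*of its columns.*

*Proof.* Put $k=\lceil\lambda^{14}(p/s)^{3/2}\rceil\le s$ and $n'=p-s+k\le p$. Any $n'$ columns in such a subspace form a $p\times n'$ matrix with $\sigma_k=0$. For this shape, $k+D=s$ and $k^2s^3\ge\lambda^{28}n'^2p$. By Theorem 2, the probability that such columns exist is at most $\binom n{n'}e^{-n'\lambda^2}\le N^{-2}$. Sum over $s$. ∎

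Without links, generic points satisfy the bound $p-s$. The excess $(p/s)^{3/2}$ is sharp up to powers of $\lambda$. For $p^{3/5}\le s\le cp/\log p$, Theorem 1 places any prescribed $p-s+\lfloor c(p/(s\log p))^{3/2}\rfloor$ points in a subspace of codimension $s$, with high probability.

At smaller codimension, a perfect fit can occur by chance. Fix any partition of structureless points into polynomially many groups of size $p$. By Theorem 1, with high probability there are 2-bounded links that put every group exactly in a subspace of codimension at least $c(p/\log p)^{3/5}$.

## 5 Conclusions

Bounded increasing links have as many parameters as the data, yet they remove only about $\kappa$ dimensions from structureless points. A greedy algorithm attains this order, and a substantially larger deficit rules out the null model. It remains open whether unbounded links can improve on the exponent $3/5$. They cannot exceed $2/3$.

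## A Proof of Theorem 1

Replace $k$ by the largest integer with $k^2s^3\le c_1N^3/\log^3N$, and put $q=\lfloor c_2k^{1/3}\rfloor$. We choose the small constants in the order $c_2,c_1,c$. Taking $c/c_1$ small ensures that $k$ has only increased, and that $q$ exceeds any prescribed constant. For large $N$,

$$s\ge\sqrt N,\qquad k^{2/3}s\le c_1^{1/3}N/\log N,\qquad n,p\ge0.99N,\qquad q\le N^{1/5}. \tag{3}$$

Two lemmas are needed. The first bounds the effect of one step without assuming a spectral gap.

**Lemma 1.** *Let $F(X)>0$, $\gamma=\gamma_i(\xi)$, $\theta\gamma\ne1$ and $t=\theta/(1-\theta\gamma)$. Then*

$$F(X+t\xi e_i^\top)^2\le F(X)^2+2\theta\langle z_i,\xi\rangle+\theta^2\|V_i\|^2\|P\xi\|^2 .$$

*Proof.* Let $X'=X+t\xi e_i^\top$ and $V'=V-\theta\zeta V_i$. Since $\zeta$ is orthogonal to $V$, we have $V'^\top V'\succeq I$. Orthonormalizing $V'$ therefore shows that $F(X')\le\|X'V'\|_F$. Moreover,

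$$X'V'=XV-\theta(I-P)\xi V_i+t(1-\theta\gamma)\xi V_i=XV+\theta P\xi V_i .$$

Expand the squared norm, using $XVV_i^\top=z_i=Pz_i$. ∎

**Lemma 2.** *There are absolute constants $C_0,c_0>0$ such that, with probability at least $1-e^{-c\sqrt N}$:*

*(a) $F(X(0))\le C_0s\sqrt{k/N}$.*

*(b) Every cell has at most $2p/q$ rows, and every column of $U$ has empirical standard deviation at least $0.28$.*

*(c) For every $h$ in (2), a vector $v$ with $\|X(h)v\|\le c_0\sqrt N\|v\|$ keeps norm at least $c_0\|v\|$ after any set of at most $2N/3$ coordinates is deleted. The same holds for $X(h)^\top$.*

*Proof.* For (a) we use [19, Theorem 1.6]. It states that an $N\times N$ matrix with i.i.d. centered subgaussian entries of variance one has $\sigma_s\le Cs/\sqrt N$ with probability at least $1-e^{-cs}$. Its hypothesis is that, at one sufficiently small constant scale $r$, every interval of radius $r$ has probability $O(r)$. The standardized midpoint distribution satisfies this uniformly for large $q$. Extend $M$ to an $N\times N$ i.i.d. matrix $M'$. Interlacing gives $\sigma_k(M)\le\sigma_s(M')$, and $F(X(0))\le\sqrt k\,\sigma_k(M)+N^{-2}$.

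Part (b) follows from Chernoff bounds.

For (c), we have $\|U\|\le C\sqrt N$ except with probability $e^{-cN}$. For a fixed unit vector $v$, the coordinates of $Uv$ are independent with densities at most $\sqrt2$ [2]. Hence $\mathbb P(\|Uv\|\le2\epsilon\sqrt N)\le(C\epsilon)^{0.99N}$ for small $\epsilon$. The unit vectors with at most $2N/3$ nonzero coordinates have an $(\epsilon/C)$-net of size $2^N(C/\epsilon)^{2N/3}$. For a small absolute $\epsilon$, a union bound gives $\|Uv\|\ge\epsilon\sqrt N$ for all these vectors, except with probability $e^{-cN}$.

For fixed $h$, the matrix $X(h)-U-N^{-4}R^{\rm pas}$ has independent centered entries bounded by $1/q$. Its norm is at most $C\sqrt{N/q}$ except with probability $2e^{-Nq}$. By a union bound over the at most $2^{Nq/2}$ vertices of the box in (2), and convexity, this holds for all $h$ at once. For large $q$ it follows that $\|X(h)-U\|\le\epsilon\sqrt N/2$.

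Now write $v=v'+v''$, where $v'$ is the deleted part. Then

$$\tfrac\epsilon2(\|v\|-\|v''\|)\le \|X(h)v'\|/\sqrt N\le c_0\|v\|+C\|v''\| .$$

This gives $\|v''\|\ge c_0\|v\|$ for small $c_0$. The transpose is treated in the same way. ∎

*Proof (of Theorem 1).* Take $\beta=c_0^2/2$. Call a round *regular* if $F\le C_0s\sqrt{k/N}$ and the chosen cell satisfies

$$g\ge\beta F\sqrt{w/(ks)}. \tag{4}$$

Regularity is determined before the signs of that cell are revealed.

*All rounds are regular on the event of Lemma 2.* The bound on $F$ holds because $F$ never increases. By (3), it implies $F\le c_0\sqrt N$. Every row $v$ of $Z$ has $\|Xv\|\le F\|v\|$, and every column $u$ has $\|X^\top u\|\le F\|u\|$. So (c) applies to both.

At most $N/10$ columns have more than $q/10$ used cells. Delete these and the passive columns from $Z$. In each remaining column, delete the used cells, which cover at most $p/5$ rows by (b). Applying (c) first to rows and then to columns shows that the sum of $g^2$ over unused cells is at least $c_0^4F^2$. The sum of $w$ over all cells is at most $\|V\|_F^2\operatorname{tr}P+ks=2ks$. This proves (4).

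*A regular round makes progress with probability at least $1/16$.* Condition on the past. The sum $\langle z_i,\xi\rangle$ has second moment $g^2$ and fourth moment at most $3g^4$. By the Paley–Zygmund and Markov inequalities, the event

$$|\langle z_i,\xi\rangle|\ge g/2,\qquad \|V_i\|^2\|P\xi\|^2\le16w$$

has probability at least $3/16-1/16=1/8$. Replacing $\xi$ by $-\xi$ preserves this event and changes the sign of $t$. So the event holds together with $t>0$ with probability at least $1/16$.

The numbers $|1-x|$ and $|1-x/2|$ cannot both be less than $1/3$. Hence

$$|t|\le3|\theta|\le \frac{F\sqrt{Nq}}{ks}\le C_0\sqrt{q/k}\le\frac1{2q}$$

when $c_2$ is small. Also $16w|\theta|\le g/2$ by (4). Lemma 1 shows that the step is accepted and lowers $F^2$ by at least

$$|\theta|g-16w\theta^2\ge\frac{|\theta|g}2\ge\frac{\beta^2F^2}{128\,ks}.$$

Call a round successful if it achieves this decrease, is irregular, or is skipped because $F=0$. By Azuma's inequality, at least $T/32$ rounds succeed except with probability $e^{-cT}$. By (3), $T/(ks)\ge c_2c_1^{-1/3}(\log N)/400$. For small $c_1$, on the event of Lemma 2, the final matrix therefore has $F\le N^{-10}$.

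*The last step makes the relations exact.* We have $\|\tilde XV\|_F\le2N^{-10}$. By (c), all singular values of $V_{\rm pas}$ are at least $c_0$. Thus $V_{\rm pas}^+V=I$ and $\hat XV=0$, so $\operatorname{rank}\hat X\le d$.

The columns of $\tilde X$ are strictly ordered like those of $Y$, and the passive ones have gaps of at least $N^{-4}$. Passing to $\hat X$ changes only passive entries, each by at most $2N^{-10}/c_0$. All orderings are therefore preserved. Finally, the entries of $\hat X$ are at most $0.51$ in absolute value and within $0.02$ of those of $U$. By (b), the rescaled matrix is 2-bounded. ∎

## B Proof of Theorem 2

We first treat one fixed system of links, then show that refining the links changes little. Throughout, $L_0$ is large enough for a factor of $L$ to absorb absolute constants.

**Lemma 3.** *Let $X$ have independent entries in $[-K,K]$ with variances at least $1/4$. If $1\le l\le m$ and $t=l+D\ge\lambda^3$, then*

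$$\mathbb P\Big(\sigma_l(X)\le\frac{t}{\lambda^2\sqrt N}\Big)\le e^{-lt/\lambda^7}.$$

*Proof.* By transposing, assume $p\ge n$. Let $X'$ consist of the first $n'=n-\lfloor l/2\rfloor$ columns. Put

$$\eta=\frac t{\lambda^2\sqrt N},\quad u=\min\{n',\lceil t/\lambda^3\rceil\},\quad \rho=\frac u{e^2n'},\quad l_1=\lceil l/\lambda^3\rceil,\quad l_2=\lceil l/\lambda^4\rceil .$$

Then $l_1\le\min(u,\lceil l/2\rceil)$ and $\rho\ge t/(e^2\lambda^3N)$.

If $\sigma_l(X)\le\eta$, there is an $n'\times l_1$ matrix $V$ with orthonormal columns and $\|X'V\|\le\eta$. By Cauchy–Binet, the average of $\det(V_I^\top V_I)$ over sets $I$ of $u$ rows is $\binom u{l_1}/\binom{n'}{l_1}\ge(e\rho)^{l_1}$. Choose $I$ attaining at least this value. The eigenvalues of $V_I^\top V_I$ are at most one, so at least $l_1/\log(1/\rho)\ge l/\lambda^4$ of them are at least $\rho$. Hence there is a matrix $S$ with $\|S\|_F^2\le l_2/\rho$ such that $W=V_IS$ has $l_2$ orthonormal columns.

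Let $P_I$ project onto the orthogonal complement of the columns of $X'$ outside $I$. Its rank is at least $p-n'+u\ge t/2$. Writing $X_I$ for the columns in $I$, we get

$$\|P_IX_IW\|_F=\|P_IX'VS\|_F\le\eta\sqrt{l_2/\rho}\le e\sqrt{tl_2/\lambda}. \tag{5}$$

Now fix $I$ and $W$, and condition on the columns outside $I$. The left side of (5) is a convex 1-Lipschitz function of $X_I$ with second moment at least $tl_2/8$. By Talagrand's inequality [17], it deviates from its median by $x$ or more with probability at most $4e^{-x^2/(16K^2)}$. Since $t\ge\lambda^3$, it exceeds $\sqrt{tl_2}/4$ except with probability $4e^{-ctl_2/K^2}$.

As $\|X_I\|\le KN$, it suffices to take $W$ in a $1/(KN)$-net for the Frobenius norm. Since $K\le N$, the number of pairs $(I,W)$ is at most $e^{Cul_2L}\le e^{Ctl_2/\lambda^2}$. So (5) has probability at most $e^{-ctl_2/K^2}\le e^{-lt/\lambda^7}$. ∎

We count small singular values smoothly. Put $\langle x\rangle=\sqrt{1+x^2}$ and

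$$\tau=\frac{s}{50\lambda^2\sqrt N},\qquad \Phi_\ell(X)=\sum_{j=1}^m\langle\sigma_j(X)/\tau\rangle^{-\ell},\qquad \Psi=\frac{\Phi_L}{k}+\frac{\Phi_1}{sL}.$$

**Lemma 4.** *For $\ell\ge1$,*

$$\|\nabla\Phi_\ell\|_F^2\le\frac{\ell^2\Phi_\ell}{\tau^2},\qquad \sum_{a,i}|\partial_{ai}^2\Phi_\ell|\le\frac{C\ell^2\,\Phi_\ell\,(\Phi_1+D)}{\tau^2}.$$

*Proof.* Rescale so that $\tau=1$, and let $\phi(x)=\langle x\rangle^{-\ell}$. The first bound follows from $\phi'^2\le\ell^2\phi$.

The matrix $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ has eigenvalues $\mu_\alpha$ consisting of the $\pm\sigma_j$ and $D$ extra zeros. Choose orthonormal eigenvectors $(u_\alpha,v_\alpha)$, with those for the extra zeros supported on the larger block. Since $2\Phi_\ell+D=\operatorname{tr}\phi(H)$, the standard formula for the second derivative of a trace gives

$$2\,\partial_{ai}^2\Phi_\ell=\sum_{\alpha,\beta}\phi'[\mu_\alpha,\mu_\beta]\,(u_{\alpha a}v_{\beta i}+u_{\beta a}v_{\alpha i})^2 ,$$

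where $\phi'[x,y]$ is the divided difference of $\phi'$. Summed over $a,i$, the square is at most $(\|u_\alpha\|\|v_\beta\|+\|u_\beta\|\|v_\alpha\|)^2\le1$. It vanishes if both indices are extra zeros. Since $|\phi'[0,y]|\le\ell\phi(y)$, pairs with one extra zero contribute at most $4\ell D\Phi_\ell$.

For the remaining pairs, it suffices to show that

$$|\phi'[x,y]|\le4\ell^2\langle x\rangle^{-\ell}\langle y\rangle^{-1}\qquad(|x|\le|y|).$$

If $\langle y\rangle\ge2\langle x\rangle$, use $|x-y|\ge\langle y\rangle/2$ and $|\phi'|\le\ell\phi$. Otherwise, use $|\phi'[x,y]|\le\ell(\ell+1)\langle x\rangle^{-\ell-2}$. This last bound follows from the mean value theorem when $x,y$ have the same sign, and from $\phi'(x)=-\ell x\langle x\rangle^{-\ell-2}$ when they do not. ∎

**Lemma 5.** *Let $X$ be fixed. Let $E$ have independent centered entries, each taking at most two values in $[-\epsilon,\epsilon]$. For $\nu>0$ put*

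$$\delta=C\bigg(\frac{L^4s\epsilon^2}{\tau^2}+\sqrt{\frac{L^3\epsilon^2\nu}{k\tau^2}}\bigg).$$

*If $\Psi(X)+\delta\le1$, then $\mathbb P(\Psi(X+E)\ge\Psi(X)+\delta)\le2e^{-\nu}$.*

*Proof.* Realize the entries of $E$ by independent Brownian motions, each stopped on reaching one of its two values. Call the resulting matrix process $E_t$.

A Brownian motion started at $x\in(0,b)$ and conditioned to exit at $b$ has mean exit time $(b^2-x^2)/3$. Here $b\le2\epsilon$. By Markov's inequality and the Markov property, each stopping time exceeds $3j\epsilon^2$ with probability at most $2^{-j}$, conditionally on $E$. So, given $E$, all entries have stopped by time $t_*=C\epsilon^2L$ with probability at least $1/2$. It suffices to show that $\Psi(X+E_t)$ rises by $\delta$ before time $t_*$ with probability at most $e^{-\nu}$.

While $\Psi\le1$, Lemma 4 gives

$$\sum_{a,i}|\partial_{ai}^2\Psi|\le CL^3s/\tau^2,\qquad\|\nabla\Psi\|_F^2\le4L^2/(k\tau^2).$$

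Apply Itô's formula up to time $t_*$, stopping if $\Psi$ reaches one. The drift is at most $CL^4s\epsilon^2/\tau^2$, and the martingale part has quadratic variation at most $CL^3\epsilon^2/(k\tau^2)$. The exponential martingale inequality finishes the proof. ∎

*Proof (of Theorem 2).* Since $s\le N$, the hypothesis gives $ks\ge\lambda^{14}n$. Hence $s,p\ge\lambda^{14}$ and $K\le N$.

*A discrete model.* Let the entries of $Y$ be i.i.d. uniform on $\Omega=\{1,\dots,2N^3\}$. Let $\mathcal G$ be the event that no column has ties and that each column's empirical distribution function is within $1/(100K^2)$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\mathcal G)\ge1/2$. Given $\mathcal G$, the orderings are independent and uniform. It therefore suffices to bound the probability of failure on $\mathcal G$, at the cost of a factor of two.

On $\mathcal G$, a $K$-bounded linked copy comes from nondecreasing functions $f_i:\Omega\to[-K,K]$. The total variations of $f_i$ and $f_i^2$ are at most $2K$ and $2K^2$, so $f_i$ has variance at least $0.94$ on $\Omega$. Round its values toward zero to multiples of $N^{-3}$. This moves each singular value by at most $N^{-2}$.

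*A chain of approximations.* Divide $[-K,K]$ into $2^j$ intervals of length $\epsilon_j=2K2^{-j}$. Let $f_i^{(j)}$ be the conditional expectation of $f_i$ given the interval containing its value, and let $X^{(j)}=[f_i^{(j)}(y_i)]_i$. For large $j$, $f_i^{(j)}=f_i$.

Each $f_i^{(j)}$ is determined by at most $2^j$ breakpoints and $2^j$ sums of values, each having at most $N^C$ possibilities. So at most $e^{Cn2^jL}$ systems $(f_i^{(j)},f_i^{(j+1)})_{i\le n}$ can occur. For a fixed system, conditionally on $X^{(j)}$, the increment $X^{(j+1)}-X^{(j)}$ satisfies the assumptions on $E$ in Lemma 5 with $\epsilon=\epsilon_j$.

*The coarsest level.* Let $j_0$ be the largest integer with $2^{j_0}\le ks/(\lambda^9n)$. Then $2^{j_0}\ge\lambda^5/2$, so every $f_i^{(j_0)}$ has variance at least $1/4$. There are at most $e^{Cks/\lambda^8}$ systems at this level. Apply Lemma 3 to each of them and to every $l\ge k/16$. Except with probability $e^{-ks/\lambda^8}\le e^{-n\lambda^6}$, all of them satisfy

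$$\sigma_l(X^{(j_0)})/\tau\ge50(l+D)/s\ge3\qquad(l\ge k/16).$$

Consequently $\Phi_L\le k/16+N3^{-L}\le k/8$ and $\Phi_1\le k/16+s(1+\log N)/50\le sL/8$. Thus $\Psi(X^{(j_0)})\le1/4$.

*The finer levels.* At level $j\ge j_0$, apply Lemma 5 with $\nu_j=\lambda^2n2^j$. Using $2^{-j_0}\le2\lambda^9n/(ks)$, we obtain

$$\delta_j\le C\lambda^{26}\,4^{j_0-j}\frac{n^2N}{k^2s^3}+C\Big(\lambda^{18}\,2^{j_0-j}\frac{n^2N}{k^2s^3}\Big)^{1/2}.$$

By the hypothesis, $\sum_j\delta_j\le C\lambda^{-2}\le1/4$. Consider the event that, for some level and some system, $\Psi(X^{(j)})\le1/2$ and $\Psi(X^{(j+1)})\ge\Psi(X^{(j)})+\delta_j$. Its probability is at most $\sum_{j\ge j_0}2e^{Cn2^jL-\nu_j}\le e^{-n\lambda^6}$.

Outside the two exceptional events, induction gives $\Psi(X)\le1/2$ for every rounded copy. Then $k\langle\sigma_k/\tau\rangle^{-L}\le\Phi_L\le k/2$, so $\sigma_k\ge\tau/\sqrt L$. Undoing the rounding leaves $\sigma_k\ge s/(\lambda^3\sqrt N)$. The total failure probability is at most $4e^{-n\lambda^6}\le e^{-n\lambda^2}$. ∎

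## C Proof of Theorem 3

Passing to an $m\times m$ submatrix, assume $p=n$. Let $\mathcal X_r$ be the smooth variety of $n\times n$ matrices of rank exactly $n-r$.

We use the following known count. For a general affine subspace $A$ of dimension $v$ and a general quadratic polynomial $Q$, the number of complex critical points of $Q$ on $\mathcal X_r\cap A$ is

$$e_r(v)=\sum_{j\le v}\pi_{r,j},\qquad \pi_{r,j}=\sum_{I,J}\det\Pi_{I,J}\,\det\Pi_{I^c,J^c}\ \ge0. \tag{6}$$

Here $\Pi=\big(\binom{a+b}a\big)_{0\le a,b<n}$ is the Pascal matrix, and $I,J$ run over the $r$-subsets of $\{0,\dots,n-1\}$ with $r+\sum I+\sum J=j$. The expression as a sum of polar degrees is from [5, §§5–6] and [13, §3]. The formula for these degrees is from [11, §6]. The case $r=n$ is immediate. For example, $n=3$ and $r=1$ give $3,9,21,33,39$, as in [13, Table 2.1].

**Lemma 6.** *For all $v$ and $1\le r\le n$, we have $e_r(v)\le e^{-2r^2}(e^7n/r)^v$.*

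*Proof.* Since $\binom{a+b}a\le2^{a+b}$, we have $|\det\Pi_{I,J}|\le r!\,2^{\sum I+\sum J}$. The factorization $\Pi=GG^\top$ with $G_{ab}=\binom ab$ gives $\det\Pi=1$ and

$$|(\Pi^{-1})_{ab}|=\sum_{t<n}\binom ta\binom tb\le\frac{n^{a+b+1}}{a!\,b!}.$$

By Jacobi's identity, $|\det\Pi_{I^c,J^c}|=|\det(\Pi^{-1})_{J,I}|$. Hence, for $z>0$,

$$\sum_j\pi_{r,j}z^j\le(nz)^r\Big(r!\sum_I\prod_{a\in I}\frac{(2nz)^a}{a!}\Big)^2\le(nz)^re^{4nzr}.$$

Taking $z=r/n\le1$ gives $e_r(v)\le e^{5r^2}(n/r)^v$. This proves the claim for $v\ge r^2$. For $v<r^2$, the sum in (6) is empty. ∎

A *chamber* is the open set of matrices with prescribed strict orderings in all columns. There are $(n!)^n$ chambers, and $Y$ lies in a uniformly random one. A *flat* $A$ is specified by a partition of each column into blocks, and consists of the matrices that are constant on every block. Put $\mu(A)=\prod_B(|B|-1)!$, the product being over all blocks. Counting permutations by their cycles gives, for $z>0$,

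$$\sum_A\mu(A)z^{\dim A}=\big[z(z+1)\cdots(z+n-1)\big]^n\le(n!)^ne^{zn(1+\log n)}. \tag{7}$$

**Lemma 7.** *At most $\sum_{r\ge k}\sum_A\mu(A)\,e_r(\dim A)$ chambers contain a matrix of rank at most $n-k$.*

*Proof.* Move all the $\mathcal X_r$ by one general real affine map close to the identity, keeping their names. Chambers are open, so the closed set $\mathcal X=\bigcup_{r\ge k}\mathcal X_r$ still meets every chamber that it met before. Each $\mathcal X_r$ is now transversal to each flat. Choose a general real $Q$ with positive definite quadratic part, so that (6) applies to every flat.

For each chamber meeting $\mathcal X$, choose a minimizer $X$ of $Q$ on the intersection of its closure with $\mathcal X$. Let $X\in\mathcal X_r$, and let $A$ be the smallest flat containing $X$. The closed chamber contains a neighborhood of $X$ in $A$, so $X$ is a critical point of $Q$ on $\mathcal X_r\cap A$. It remains to show that at most $\mu(A)$ chambers choose a given $X$.

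Let $\mathcal T$ be the tangent space of $\mathcal X_r$ at $X$. The differential of $Q$ vanishes on $\mathcal T\cap A$. By transversality, it induces a linear functional $\omega$ on $\mathcal T/(\mathcal T\cap A)\cong\mathbb R^{n\times n}/A$. Thus $\omega$ assigns weights to the entries, with sum zero on each block.

No nonempty proper subset of a block has weight zero. Otherwise $X$ would also be critical on $\mathcal X_r\cap A'$, where $A'$ is obtained by splitting that block. The linear parts of $Q$ for which such a critical point lies in $A$ form a set of dimension at most

$$\dim(\mathcal X_r\cap A)+n^2-\dim(\mathcal X_r\cap A')<n^2,$$

which a general $Q$ avoids.

A chamber that chooses $X$ is determined by an ordering of each block. By transversality, every direction modulo $A$ that strictly respects these orderings is realized by a curve in $\mathcal X_r$ entering the chamber. Minimality makes $\omega$ nonnegative on such directions. By continuity, every top segment of every block has nonnegative weight.

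Among the cyclic shifts of an ordering of a block $B$, exactly one has this property, namely the one starting just after the unique minimum of the partial sums. This leaves $(|B|-1)!$ orderings of $B$, and $\mu(A)$ chambers in all. ∎

*Proof (of Theorem 3).* Combine Lemmas 6 and 7 with (7), taking $z=e^7n/r$. This gives

$$\mathbb P(\Delta_\infty\ge k)\le\sum_{r\ge k}\exp\Big(-2r^2+\frac{e^7n^2(1+\log n)}r\Big).$$

Since $11^3>e^7$, each term is at most $e^{-r^2}$. The sum is at most $2e^{-k^2}$. ∎
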